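# CONSTANT-FACTOR ALGORITHMS FOR NONCONVEX SPECTRAL REGRESSION WITH ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank regression estimators are often defined as global minimizers of a loss plus a nonconvex function of the singular values of the coefficient matrix. Apart from special penalties such as the rank, guarantees for computed estimates deteriorate with the conditioning of the design. We show that conditioning is no obstacle to approximate global minimization. Given any design and any upper bounds on the singular values, one semidefinite program and a Gaussian rounding return, in expected polynomial time, a matrix whose squared loss is at most the constrained minimum, up to solver tolerance. Its singular values obey the bounds after each bound is enlarged by $1+\epsilon$ and repeated $O(\epsilon^{-4})$ times. For a smooth, strongly convex loss of the fitted values with curvature ratio $\kappa$, the number of repetitions is $O(\kappa+\epsilon^{-4})$. It follows that, for fixed $\kappa$, every nondecreasing penalty with $P(2t)\le cP(t)$ admits a constant-factor approximation against all matrices whose nonzero singular values lie in a prescribed, possibly exponentially wide, range. The factor multiplies only the penalty. For squared loss and concave penalties, including SCAD and MCP, ridge fits and eigendecompositions attain the factor $e$ in expectation, up to an arbitrarily small additive term. For squared loss, the repetition factor can also be reduced to $1+\epsilon$ if the loss may grow by a factor $O(\epsilon^{-3})$.

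## 1 INTRODUCTION

Regressing $q$ responses on $p$ predictors under a rank constraint is a nonconvex problem with an explicit solution for every design (Anderson, 1951; Bunea et al., 2011). The solution survives the addition of a ridge penalty (Mukherjee & Zhu, 2011). It relies on a change of predictor coordinates that makes the design orthogonal and leaves the rank unchanged. That change does not preserve singular values. It therefore gives no solution for the smoothly clipped absolute deviation (SCAD) penalty, the minimax concave penalty (MCP), Schatten quasi-norms, or even a rank constraint combined with an operator-norm bound.

One response is to alter the problem. Thresholding is exact for orthogonal designs (Lu et al., 2015), and weighted problems have exact reformulations under additional assumptions (Deng et al., 2026). Chen et al. (2013) obtain a closed form by penalizing the fitted values in place of the coefficient. Anonymous (2027), the starting point of this article, matches the penalty coordinate to a majorizing metric, so that each distributed update is a thresholding step. That method converges to a stationary point. Its SCAD prediction bounds require a spectral gap relative to the smallest positive curvature, and it makes no claim about the global minimum.

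A second response is to assume curvature. Nonconvex spectral estimators have sharp statistical properties under restricted strong convexity (Gui et al., 2016). Thresholding and local search can match the best rank-$r$ loss by using a larger rank, with an inflation governed by a restricted condition number (Jain et al., 2014; Liu & Barber, 2020; Axiotis & Sviridenko, 2021). In multivariate regression, rank-one matrices reach every predictor direction, so this quantity is the full condition number of the Gram matrix.

For sparse vectors, some such assumption is unavoidable. Concave penalized regression is strongly NP-hard even with polynomially large additive error (Chen et al., 2017). Under a standard complexity assumption, allowing a constant multiple of the sparsity does not make subset selection tractable (Foster et al., 2015). We know of no earlier design-independent approximation guarantee for general nonconvex spectral penalties.

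This article gives such a guarantee. We treat the constraint $\sigma_j(B)\le s_j$ for all $j$, with an arbitrary nonincreasing sequence $s$. A minimizer for any nondecreasing spectral penalty solves a problem of this form, with $s$ equal to its own singular values. Our convex relaxation has a value consisting of a loss at a mean matrix and a variance term. We round the mean without bias and spend only part of that variance.

First, we match the constrained minimum of the loss while controlling all singular values at once, with factors that do not depend on the design, the dimensions, or $s$. The loss may be any smooth, strongly convex function of the fitted values, and its curvature ratio enters linearly.

Second, we derive guarantees for penalized problems with coefficient one on the loss. For squared loss and concave penalties, a separate elementary algorithm has expected factor $e$ on the penalty. It applies to the SCAD objective of Anonymous (2027) and gives a prediction bound with no lower curvature or signal-strength condition.

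Third, for squared loss we give the opposite trade-off. The bounds can be met within $1+\epsilon$ in both size and index, at the price of a factor $O(\epsilon^{-3})$ in the loss.

Several ingredients are borrowed. The relaxation combines the matrix perspective formulation of Bertsimas et al. (2023) with the relaxation of orthonormal vectors in Gilman et al. (2022). Cory-Wright & Pauphilet (2025) use randomized rounding for related orthogonality constraints. Averaging unbiased low-rank samples is Maurey's method (Pisier, 1981), and our samples are approximate matrix products in the sense of Cohen et al. (2016). The new step is a decomposition, modeled on recursive residuals (Brown et al., 1975), that charges different spectral scales to orthogonal parts of the variance. This keeps the number of scales out of the bound.

Section 2 sets out the problem and Section 3 the algorithms. Section 4 states the guarantees, Section 5 gives two examples, and Section 6 discusses limitations. Appendix S1 contains the proofs.

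## 2 SPECTRALLY CONSTRAINED MULTIVARIATE REGRESSION

Let $X\in\mathbb R^{N\times p}$ be any matrix, and let $\mathcal L(B)=\ell(XB)$ for $B\in\mathbb R^{p\times q}$. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are listed in decreasing order, and singular values are extended by zeros. We write $A^\dagger$ for the Moore–Penrose inverse and $A_+$ for the positive part of a symmetric matrix. The letters $C,C_0,C_1$ denote absolute constants.

**Condition 1.** *The function $\ell$ is differentiable, and for known $0<\alpha\le\beta$ and all $\Theta,\Delta\in\mathbb R^{N\times q}$,*

$$\frac\alpha2\|\Delta\|_F^2\le \ell(\Theta+\Delta)-\ell(\Theta)-\langle\nabla\ell(\Theta),\Delta\rangle\le\frac\beta2\|\Delta\|_F^2 .$$

Let $\kappa=\beta/\alpha$. Condition 1 does not involve $X$, which may be singular. Squared loss, $\mathcal L(B)=\frac12\|Y-XB\|_F^2$, has $\kappa=1$. The condition also covers generalized least squares with a different error covariance for each group of observations. There $\kappa$ is the ratio of the extreme eigenvalues of these covariances.

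A *profile* is a sequence $s_1\ge\cdots\ge s_m>0$, extended by $s_j=0$ for $j>m$. A *penalty* is a nondecreasing $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$. Define

$$\mathcal S(s)=\{B:\sigma_j(B)\le s_j\text{ for all }j\},\qquad \mathcal P(B)=\sum_jP\{\sigma_j(B)\}.$$

Running times count real arithmetic operations, eigendecompositions, random draws, and evaluations of $\ell$, $\nabla\ell$, and $P$. Convex programs are solved to an additive tolerance $\delta>0$. The ellipsoid method does this in time polynomial in the dimensions, $\log(1/\delta)$, and the logarithm of the scale of the data.

## 3 RELAXATION AND ROUNDING

### 3.1 Step 1: Convex relaxation

For $j=1,\dots,m$, introduce $F_j\in\mathbb R^{p\times p}$, $G_j\in\mathbb R^{p\times q}$, and $H_j\in\mathbb R^{q\times q}$, subject to

$$\begin{pmatrix}F_j&G_j\\G_j^\top&H_j\end{pmatrix}\succeq0,\qquad \sum_jF_j\preceq I_p,\qquad \sum_jH_j\preceq I_q, \tag{1}$$

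$$\operatorname{tr}F_j\le1,\qquad \operatorname{tr}H_j\le1. \tag{2}$$

With $\bar B=\sum_js_jG_j$ and $K=\sum_js_j^2F_j$, we minimize

$$\Phi=\mathcal L(\bar B)+\frac\alpha2\,\mathcal V,\qquad \mathcal V=\operatorname{tr}(XKX^\top)-\|X\bar B\|_F^2. \tag{3}$$

This objective is convex because $\ell-\frac\alpha2\|\cdot\|_F^2$ is convex. For squared loss it is affine, and the problem is a semidefinite program.

To see that it is a relaxation, take $B=\sum_j\sigma_ju_jv_j^\top\in\mathcal S(s)$. For $j\le\operatorname{rank}(B)$, let block $j$ be the outer product of $(\sigma_ju_j/s_j,\ v_j)$ with itself, and let the other blocks vanish. Then (1) and (2) hold, $\bar B=B$, and $K=BB^\top$. Hence

$$\min\Phi\le\min_{B\in\mathcal S(s)}\mathcal L(B). \tag{4}$$

### 3.2 Step 2: Unbiased rounding

Fix a feasible point with $\sum_jH_j\prec I_q$. Shrinking a nearly optimal point slightly toward zero gives one. Factor its blocks as $F_j=U_jU_j^\top$, $G_j=U_jV_j^\top$, and $H_j=V_jV_j^\top$, and set

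$$L=[\,s_1U_1,\dots,s_mU_m,\ 0\,],\qquad V=\Big[\,V_1,\dots,V_m,\ \big(I_q-\textstyle\sum_jH_j\big)^{1/2}\Big].$$

Then $VV^\top=I_q$, $LV^\top=\bar B$, and $LL^\top=K$.

Let $0<\epsilon\le1$ and $\gamma=\epsilon/4$. We select indices $k_g$ at which both the index and the bound $t_g=s_{k_g+1}$ have changed geometrically. Start from $k_0=0$. While $k_{g-1}<m$, let

$$k_g=\min\{k>k_{g-1}:\ k\ge2k_{g-1},\ \ s_{k+1}\le t_{g-1}/(1+\gamma)\}. \tag{5}$$

Let $k_h$ be the last index, so that $t_h=0$.

Let $J_g$ be the coordinate projection that deletes the first $\min(k_g,m)$ column blocks of $L$ and $V$. For $0\le g\le h$, define

$$D_g=VJ_gV^\top\succ0,\qquad R_g=J_gV^\top D_g^{-1}.$$

The matrix $LR_g$ is the regression of the remaining columns of $L$ on those of $V$. In particular, $LR_0=\bar B$.

Let $W_g$ be the orthogonal projection onto $\operatorname{range}(J_g)\cap\ker(V)$. Let $\Pi_g$ be the spectral projection of $D_g$ for eigenvalues at least $1-\gamma$. For $1\le g\le h$, set

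$$Q_g=W_{g-1}-W_g,\qquad T_g=(R_{g-1}-R_g)\Pi_g.$$

The ranges of the $W_g$ decrease, so the $Q_g$ are mutually orthogonal projections.

Let $n=\lceil C_0(\kappa+\epsilon^{-4})\rceil$ for a sufficiently large $C_0$, and let $\rho=10n$. Independently for each $g$, let $S_g$ be the average of $\xi\xi^\top$ over $nk_g$ independent vectors $\xi\sim N(0,Q_g)$. The rounded matrix is

$$\widehat B=\bar B+\sum_{g=1}^hL(S_g-Q_g)T_g. \tag{6}$$

**Algorithm 1** (Profile-constrained regression)

1. Find a feasible point of (1)–(2) with $\sum_jH_j\prec I_q$ and $\Phi\le\min\Phi+\delta$.
2. Compute the indices (5) and the matrices $L$, $Q_g$, and $T_g$.
3. Draw $\widehat B$ from (6).
4. Return $\widehat B$ if $\mathcal L(\widehat B)\le\Phi$ and $\sigma_{\rho(j-1)+1}(\widehat B)\le(1+\epsilon)s_j$ for all $j$. Otherwise go back to line 3.

### 3.3 A ridge-based estimator for concave penalties

Suppose the loss is squared and $t\mapsto P(\sqrt t)$ is concave. Every concave penalty has this property. Such a penalty is a lower envelope of quadratics (Geman & Reynolds, 1992), which allows a simpler algorithm.

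For $c\ge0$, let

$$w(c)=\sup_{z>0}\frac{2\{P(z)-c\}_+}{z^2}\in[0,\infty].$$

This is the least $w\ge0$ for which $P(z)\le c+wz^2/2$ for all $z>0$. We assume that this scalar function can be evaluated.

Fix $\eta>0$, and let $\bar k$ be the least positive integer with $\eta e^{\bar k-1}\ge\mathcal L(0)$. Draw $u$ uniformly from $(0,1)$. Put $c_0=0$ and $c_k=\eta e^{k-u}$ for $1\le k\le\bar k$. Compute

$$B_k=\{X^\top X+w(c_k)I_p\}^\dagger X^\top Y,\qquad A_k=\tfrac12Y^\top(Y-XB_k),$$

with $B_k=0$ when $w(c_k)=\infty$.

For $k\ge1$, let $\mathcal U_k$ be spanned by the eigenvectors of $A_{k-1}-A_k$ with eigenvalues above $c_k$. Let $\Lambda_k$ project onto $\mathcal U_k+\cdots+\mathcal U_{\bar k}$, with $\Lambda_0=I_q$ and $\Lambda_{\bar k+1}=0$. The estimator is

$$\widetilde B=\sum_{k=0}^{\bar k}B_k(\Lambda_k-\Lambda_{k+1}). \tag{7}$$

It applies different ridge parameters to orthogonal groups of response directions. The randomly shifted geometric grid is a known device in multilevel network design (Charikar et al., 2004).

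## 4 THEORETICAL RESULTS

### 4.1 Matching the constrained minimum

The rounding step loses nothing relative to the relaxation.

**Proposition 1.** *Assume Condition 1. For every feasible point of (1)–(2) with $\sum_jH_j\prec I_q$, the matrix (6) passes both tests in line 4 of Algorithm 1 with probability at least $1/120$.*

Together with (4), this proves our main result.

**Theorem 1.** *Assume Condition 1. For every design $X$, every profile $s$, and $0<\epsilon\le1$, Algorithm 1 stops after at most 120 draws in expectation. Its output satisfies*

$$\mathcal L(\widehat B)\le\min_{B\in\mathcal S(s)}\mathcal L(B)+\delta,\qquad \sigma_{\rho(j-1)+1}(\widehat B)\le(1+\epsilon)s_j\quad\text{for all }j\ge1,$$

*where $\rho\le C(\kappa+\epsilon^{-4})$.*

In particular, $\|\widehat B\|_{\rm op}\le(1+\epsilon)s_1$ and $\operatorname{rank}(\widehat B)\le\rho m$. For $X=I$, the linear dependence on $\kappa$ has the same order as the rank inflation of Liu & Barber (2020), whose result needs only restricted curvature. Theorem 1 also controls every intermediate singular value, and it does so for every $X$.

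Only a small number of profiles need to be considered.

**Corollary 1.** *Assume Condition 1, and let $0<\underline t\le\overline t$. At most $8q\overline t/\underline t$ runs of Algorithm 1 produce a list with the following property. For every $B$ whose nonzero singular values lie in $[\underline t,\overline t]$, some listed matrix satisfies*

$$\mathcal L(\widehat B)\le\mathcal L(B)+\delta,\qquad \sigma_{\rho'(j-1)+1}(\widehat B)\le4\sigma_j(B)\quad\text{for all }j\ge1,$$

*where $\rho'\le C\kappa$.*

The list is computed without reference to a penalty. It can therefore serve as a common regularization path for many spectral criteria, including criteria that are not sums over singular values.

### 4.2 Penalized objectives and prediction

For a given penalty, the profile can be selected within the convex program.

**Theorem 2.** *Assume Condition 1. Let $P$ be any penalty, $0<\epsilon\le1$, and $0<\underline t\le\overline t$. There is a randomized algorithm whose output satisfies*

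$$\mathcal L(\widehat B)+\mathcal P(\widehat B)\le\mathcal L(B)+C(\kappa+\epsilon^{-4})\,\mathcal P\{(1+\epsilon)B\}+\delta$$

*for every $B$ whose nonzero singular values lie in $[\underline t,\overline t]$. Its expected running time is polynomial in the parameters listed in Section 2, $\kappa$, $1/\epsilon$, and $\log(\overline t/\underline t)$.*

Theorem 2 needs neither continuity nor concavity. If $P(2t)\le cP(t)$, the choice $\epsilon=1$ bounds the right side by $\mathcal L(B)+Cc\kappa\,\mathcal P(B)+\delta$. For the usual low-rank penalties, the ridge-based estimator gives an explicit constant and needs no range.

**Theorem 3.** *Suppose the loss is squared and $t\mapsto P(\sqrt t)$ is concave. For all $X$, $Y$, and $B$, the estimator (7) satisfies*

$$\mathbb E_u\{\mathcal L(\widetilde B)+\mathcal P(\widetilde B)\}\le\mathcal L(B)+e\,\mathcal P(B)+eq\eta.$$

The coefficient one on the loss matters statistically, because the noise energy then cancels in the basic inequality. Let $P$ be the SCAD penalty with level $\lambda$ and shape $a>2$. It is concave, equals $\lambda z$ on $[0,\lambda]$, and is bounded by $(a+1)\lambda^2/2$. Let $\Pi_X$ project onto the column space of $X$.

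**Corollary 2.** *Suppose $Y=XB^\star+E$, $\|X\|_{\rm op}\le1$, and $\lambda\ge\|\Pi_XE\|_{\rm op}$. Then the SCAD version of (7) satisfies*

$$\mathbb E_u\|X(\widetilde B-B^\star)\|_F^2\le4(1+e)\sum_j\min\Big\{\lambda\sigma_j(B^\star),\ \frac{(a+1)\lambda^2}2\Big\}+4eq\eta.$$

The transformed design of Anonymous (2027), divided by $\sqrt N$, has operator norm at most one. In that normalization, independent Gaussian errors of variance $\sigma^2$ permit $\lambda^2$ of order $\sigma^2\{\operatorname{rank}(X)+q\}/N$ with high probability. For a rank-$r$ coefficient and small $\eta$, the bound then has order $\sigma^2r\{\operatorname{rank}(X)+q\}/N$. This rate is known for the rank penalty (Bunea et al., 2011). Corollary 2 obtains it for a computable SCAD estimate without a lower curvature, gap, or signal condition.

### 4.3 Nearly exact singular-value bounds

Theorem 1 keeps the loss and enlarges the indices. The next result nearly keeps the indices and enlarges the loss.

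**Theorem 4.** *Suppose the loss is squared, and let $0<\epsilon\le1$. For all $X$, $Y$, and $s$, a deterministic polynomial-time algorithm returns $\widehat B$ with*

$$\mathcal L(\widehat B)\le C\epsilon^{-3}\min_{B\in\mathcal S(s)}\mathcal L(B)+\delta,\qquad \sigma_{\lfloor(1+\epsilon)(j-1)\rfloor+1}(\widehat B)\le(1+\epsilon)s_j\quad\text{for all }j\ge1.$$

The algorithm, given in Appendix S1.5, uses one semidefinite program and no rounding.

## 5 ANALYTIC EXAMPLES

We report no numerical experiments. Two exact calculations show that simpler procedures lack these guarantees.

### 5.1 Thresholding iterations

Let $q=1$, $X=\operatorname{diag}(1/2,x)$, and $Y=(0,\lambda/x)^\top$, where $0<x<1/2$. Because $\|X^\top Y\|_2=\lambda$, unit-step soft or SCAD thresholding at level $\lambda$ never leaves zero. The SCAD objective at zero is $\lambda^2/(2x^2)$, whereas the least-squares fit has objective at most $(a+1)\lambda^2/2$. The ratio is unbounded as $x\to0$.

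### 5.2 A single ridge parameter

Let $0<x<1$, and take

$$X=\operatorname{diag}(x,\ I_k,\ xI_k),\qquad Y=\begin{pmatrix}2\sqrt k&0\\0&I_k\\0&I_k\end{pmatrix}.$$

Fitting the first two row blocks and ignoring the third gives squared residual $k$ and singular values $(2\sqrt k/x,1,\dots,1)$.

Now let $B_w$ be the ridge fit with parameter $w$, and let $\Pi$ be any orthogonal projection of the responses. Matrices $B_w\Pi$ include all reduced-rank ridge fits. Suppose $\|Y-XB_w\Pi\|_F^2\le k$. Projection cannot lower the ridge residual, so the first response forces $w\le x^2$. Since $Y^\top Y\succeq2I$, the projection removes at most $k/2$ dimensions. Thus $B_w\Pi$ has at least $k/2$ singular values of size at least $1/(2x)$. Theorem 1 reaches the same residual, up to tolerance, with a bounded number of singular values above 2.

## 6 DISCUSSION

For squared loss, restrictions on the singular values of a regression coefficient can be imposed up to absolute constants in polynomial time, whatever the design. This separates spectral regularization from sparse regularization, where the corresponding statement fails under standard complexity assumptions.

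The constants in Theorems 1 and 2 are large, and we prove no lower bound on the best possible factors. We do not know whether the enlargement $1+\epsilon$ can be removed from Theorem 1. Our constraints are upper bounds. Prescribing singular values exactly includes the unbalanced Procrustes problem, which is NP-hard (Shu, 2026).

The results do not assert exact rank recovery or reduced communication. For distributed squared loss, Algorithm 1 uses the pooled sufficient statistics. Apart from the scalar $\mathcal L(0)$, the estimator (7) needs only $X^\top Y$ and ridge fits. Gradient exchange can supply these, although the number of rounds depends on conditioning.

## AI USE STATEMENT

The results and text were produced by a language model. The proofs have not been independently refereed.

## S1 PROOFS

### S1.1 Selected indices and orthogonal increments

The first lemma shows that it suffices to control the singular values at the indices (5).

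**Lemma 1.** *For every $j\ge1$, some $b\in\{0,\dots,h\}$ satisfies $k_b\le2(j-1)$ and $t_b\le(1+\gamma)s_j$.*

*Proof.* Let $g$ be the largest index with $k_g\le j-1$. If $t_g\le(1+\gamma)s_j$, take $b=g$.

Otherwise $g<h$ and $s_j<t_g/(1+\gamma)$, which implies $j-1>k_g$. The integer $\max(j-1,2k_g)$ then meets the requirements defining $k_{g+1}$, so $k_{g+1}\le2(j-1)$. Maximality of $g$ gives $k_{g+1}\ge j$, and hence $t_{g+1}\le s_j$. Take $b=g+1$. □

The second lemma collects the deterministic properties of the rounding matrices.

**Lemma 2.** *For $0\le g\le h$,*

$$\operatorname{rank}(I_q-\Pi_g)\le k_g/\gamma,\qquad \|LR_g\Pi_g\|_{\rm op}\le(1+\gamma)t_g. \tag{8}$$

*For $1\le g\le h$, we have $Q_gT_g=T_g$ and*

$$\|T_g\|_{\rm op}\le1,\qquad\|T_g\|_F^2\le2k_g,\qquad \|LQ_g\|_{\rm op}\le t_{g-1},\qquad\|LQ_g\|_F^2\le4k_gt_{g-1}^2. \tag{9}$$

*Finally,*

$$\sum_{g=1}^h\|XLQ_g\|_F^2\le\mathcal V. \tag{10}$$

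*Proof.* All the bounds come from two facts: the $R_g$ are right inverses of $V$, and their supports are nested.

*Step 1: Remaining blocks.* By (1) and (2), $D_g=I_q-\sum_{j\le\min(k_g,m)}H_j$ satisfies $D_g\preceq I_q$ and $\operatorname{tr}(I_q-D_g)\le k_g$. This gives the rank bound in (8). Also,

$$LJ_gL^\top=\sum_{j>k_g}s_j^2F_j\preceq t_g^2I_p,\qquad R_g^\top R_g=D_g^{-1}.$$

Since $R_g=J_gR_g$, we obtain $\|LR_g\Pi_g\|_{\rm op}\le t_g(1-\gamma)^{-1/2}\le(1+\gamma)t_g$.

*Step 2: Location of the increments.* We have $VR_g=I_q$ for all $g$. The columns of $R_{g-1}-R_g$ therefore lie in $\operatorname{range}(J_{g-1})\cap\ker(V)$, the range of $W_{g-1}$. Moreover,

$$W_gJ_{g-1}V^\top=W_gJ_gV^\top=W_gV^\top=0.$$

Thus $W_g(R_{g-1}-R_g)=0$, and $Q_gT_g=T_g$.

*Step 3: Size of the increments.* Because $J_{g-1}J_g=J_g$, we have $R_{g-1}^\top R_g=D_{g-1}^{-1}$. Consequently,

$$T_g^\top T_g=\Pi_g(D_g^{-1}-D_{g-1}^{-1})\Pi_g\preceq\Pi_g(D_g^{-1}-I_q)\Pi_g\preceq2\Pi_g(I_q-D_g)\Pi_g.$$

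The last matrix has norm at most $2\gamma\le1$ and trace at most $2k_g$.

*Step 4: Size of the left factors.* Since $Q_g=J_{g-1}Q_g$, Step 1 gives $\|LQ_g\|_{\rm op}\le t_{g-1}$. The identity $W_g=J_g-J_gV^\top D_g^{-1}VJ_g$ gives

$$\|J_gQ_g\|_F^2=\operatorname{tr}\{J_g(W_{g-1}-W_g)\}=q-\operatorname{tr}(D_{g-1}^{-1}D_g)\le q-\operatorname{tr}D_g\le k_g,$$

where we used $D_{g-1}^{-1}\succeq I_q$. By (2), $\|L(J_{g-1}-J_g)\|_F^2\le k_gt_{g-1}^2$. Therefore

$$\|LQ_g\|_F\le\|L(J_{g-1}-J_g)\|_F+\|LJ_g\|_{\rm op}\|J_gQ_g\|_F\le2t_{g-1}\sqrt{k_g}.$$

*Step 5: Variance budget.* We have $\sum_gQ_g\preceq W_0=I-V^\top V$ and $LW_0L^\top=K-\bar B\bar B^\top$. Multiplying by $X$ and $X^\top$ and taking traces proves (10). □

### S1.2 Proofs of Proposition 1 and Theorem 1

We use the following consequence of Koltchinskii & Lounici (2017). Let $\widehat\Sigma$ be the empirical second moment of $d$ independent $N(0,\Sigma)$ vectors. For $v\ge1$, put $\omega=\operatorname{tr}\Sigma+v\|\Sigma\|_{\rm op}$. With probability at least $1-e^{-v}$,

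$$\|\widehat\Sigma-\Sigma\|_{\rm op}\le C\Big\{\big(\|\Sigma\|_{\rm op}\,\omega/d\big)^{1/2}+\omega/d\Big\}. \tag{11}$$

*Proof of Proposition 1.* Write $\Delta_g=L(S_g-Q_g)T_g$ and $\Delta=\sum_g\Delta_g$. At any selected index, the earlier increments have small rank and the later increments have small norm. Their total variance is controlled by (10).

*Step 1: Operator norms.* For $\xi\sim N(0,Q_g)$, consider the stacked vector $(L\xi/t_{g-1},\ T_g^\top\xi)$. By (9), its covariance has norm at most 2 and trace at most $6k_g$. An off-diagonal block of its empirical covariance error is $\Delta_g/t_{g-1}$.

Apply (11) with $d=nk_g$ and $v=6k_g$. This gives

$$\|\Delta_g\|_{\rm op}\le C_1t_{g-1}/\sqrt n\qquad(1\le g\le h), \tag{12}$$

except with probability at most $\sum_{k\ge1}e^{-6k}<1/240$. We choose $C_0$ so that

$$n\ge\max\{4C_1^2\gamma^{-4},\ 1/\gamma,\ 960\kappa\}.$$

*Step 2: Singular values.* Fix $0\le b\le h$. Substitute $\bar B=LR_b+\sum_{g\le b}L(R_{g-1}-R_g)$ into (6), and use $Q_gT_g=T_g$. We obtain $\widehat B=B'+B''$, where

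$$B'=LR_b(I_q-\Pi_b)+\sum_{g\le b}\big\{L(R_{g-1}-R_g)(I_q-\Pi_g)+LS_gT_g\big\},$$

$$B''=LR_b\Pi_b+\sum_{g>b}\Delta_g.$$

By (5), $\sum_{g\le b}k_g\le2k_b$ and $\sum_{g>b}t_{g-1}\le2t_b/\gamma$. Also $\operatorname{rank}(S_g)\le nk_g$. On the event (12), the bounds (8) yield

$$\operatorname{rank}(B')\le(3/\gamma+2n)k_b\le5nk_b,\qquad \|B''\|_{\rm op}\le(1+2\gamma)t_b.$$

Given $j$, choose $b$ by Lemma 1. Then $\operatorname{rank}(B')\le\rho(j-1)$, and

$$\sigma_{\rho(j-1)+1}(\widehat B)\le(1+2\gamma)(1+\gamma)s_j\le(1+\epsilon)s_j.$$

*Step 3: Quadratic term.* For $\xi\sim N(0,Q_g)$, the Gaussian fourth-moment identity and (9) give

$$\mathbb E\|XL(\xi\xi^\top-Q_g)T_g\|_F^2=\|XLQ_g\|_F^2\|T_g\|_F^2+\|XLQ_gT_g\|_F^2\le4k_g\|XLQ_g\|_F^2.$$

All summands of $\Delta$ are independent and centered. Hence (10) implies $\mathbb E\|X\Delta\|_F^2\le4\mathcal V/n$. By Markov's inequality,

$$\|X\Delta\|_F^2\le\mathcal V/\kappa \tag{13}$$

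except with probability at most $1/240$. If $\mathcal V=0$, then (13) holds almost surely.

*Step 4: Linear term.* The variable $\zeta=\langle\nabla\ell(X\bar B),X\Delta\rangle$ is a centered Gaussian quadratic form. It has the law of $\sum_ia_i(z_i^2-1)$ for independent standard normal $z_i$. Thus

$$\mathbb E\zeta^2=2\sum_ia_i^2,\qquad \mathbb E\zeta^4=3(\mathbb E\zeta^2)^2+48\sum_ia_i^4\le15(\mathbb E\zeta^2)^2.$$

Hölder's inequality gives $(\mathbb E|\zeta|)^2\ge\mathbb E\zeta^2/15$. Since $\mathbb E\zeta=0$, the Cauchy–Schwarz inequality gives

$$\mathbb E|\zeta|=2\,\mathbb E(-\zeta)_+\le2\{\mathbb E\zeta^2\,\Pr(\zeta\le0)\}^{1/2}.$$

Therefore $\Pr(\zeta\le0)\ge1/60$. This also holds when $\zeta$ vanishes identically.

*Step 5: Intersection.* With probability at least $1/60-2/240=1/120$, the events (12), (13), and $\{\zeta\le0\}$ all occur. Step 2 then verifies the singular-value test. Condition 1 verifies the loss test, because

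$$\mathcal L(\widehat B)\le\mathcal L(\bar B)+\zeta+\frac\beta2\|X\Delta\|_F^2\le\mathcal L(\bar B)+\frac\alpha2\mathcal V=\Phi.\qquad\square$$

*Proof of Theorem 1.* The draws are independent, so Proposition 1 bounds their expected number by 120. The accepted matrix satisfies the singular-value bounds by construction. Its loss is at most $\min\Phi+\delta$, and (4) applies. □

### S1.3 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Consider the nonincreasing sequences of length $q$ that are constant on each index block $[2^i,2^{i+1})$ and take values in

$$\{0\}\cup\{2^l\underline t:\ 0\le l\le\lceil\log_2(\overline t/\underline t)\rceil\}.$$

There are $b\le\log_2q+1$ blocks and $v\le\log_2(\overline t/\underline t)+3$ values. The number of sequences is $\binom{b+v-1}{b}\le2^{b+v-1}\le8q\overline t/\underline t$. Run Algorithm 1 with $\epsilon=1$ for each sequence, using $\widehat B=0$ for the zero sequence.

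Given $B$, assign to block $i$ the least permitted value that is at least $\sigma_{2^i}(B)$. Then $B\in\mathcal S(s)$ and $s_{2j-1}\le2\sigma_j(B)$. Theorem 1 at index $2j-1$ gives the claim with $\rho'=2\rho$. □

*Proof of Theorem 2.* We let the program choose a fractional number of singular values at each grid point, and then convert its solution to a profile.

*Step 1: Penalized relaxation.* Let $\epsilon'=\epsilon/3$, let $\rho$ be the corresponding factor in Proposition 1, and put $P_1(t)=P\{(1+\epsilon')t\}$. Let $\mathcal T$ consist of the values $\underline t(1+\epsilon')^i$, $i\ge0$, up to the first one that is at least $\overline t$.

For each $\tau\in\mathcal T$, introduce one block $(F_t,G_t,H_t)$ for every $t\in\mathcal T$ with $t\le\tau$. Impose (1), and replace (2) by $\operatorname{tr}F_t\le\operatorname{tr}H_t$. Define $\Phi$ by (3) with $\bar B=\sum_ttG_t$ and $K=\sum_tt^2F_t$. Minimize the convex function

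$$\Psi_\tau=\Phi+\rho\Big\{P_1(\tau)+\sum_tP_1(t)\operatorname{tr}H_t\Big\}$$

to tolerance $\delta$, at a point with $\sum_tH_t\prec I_q$.

*Step 2: Comparator.* Let $B\ne0$ be as in the theorem. Round each nonzero $\sigma_j(B)$ up to a grid value $\tau_j$. Add the outer product of $(\sigma_ju_j/\tau_j,\ v_j)$ with itself to block $\tau_j$. This point is feasible for $\tau=\tau_1$ and has $\Phi=\mathcal L(B)$. Since $(1+\epsilon')^2\le1+\epsilon$,

$$\min\Psi_{\tau_1}\le\mathcal L(B)+2\rho\,\mathcal P\{(1+\epsilon)B\}.$$

*Step 3: Conversion to a profile.* In a computed solution, call $\operatorname{tr}H_t$ the mass of block $t$. Blocks of mass zero vanish, and the total mass is at most $q$. If all blocks vanish, return zero for this $\tau$.

Otherwise list the blocks by decreasing $t$. Splitting blocks into scalar multiples where necessary, collect them into consecutive groups of mass one, with a last group of mass at most one. Let $s_j$ be the largest value of $t$ in group $j$. Replace each piece $(F,G,H)$ of value $t$ in that group by

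$$\big((t/s_j)^2F,\ (t/s_j)G,\ H\big),$$

and add the pieces within each group. The result satisfies (1) and (2) for the profile $s$. The matrices $\bar B$, $K$, and $\sum H$ are unchanged.

For $j\ge2$, every piece in group $j-1$ has value at least $s_j$. Hence

$$\sum_jP_1(s_j)\le P_1(\tau)+\sum_tP_1(t)\operatorname{tr}H_t.$$

*Step 4: Rounding.* Repeat the draw in Proposition 1 until it succeeds. The result has $\mathcal L(\widehat B)\le\Phi$ and $\mathcal P(\widehat B)\le\rho\sum_jP_1(s_j)$. Its objective is therefore at most $\min\Psi_\tau+\delta$. Return the best of these matrices and the zero matrix. Step 2 gives the stated bound. □

### S1.4 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Each grid level is optimized separately. Summing the selected subspaces makes the choices compatible and cannot increase the ridge part of the cost.

*Step 1: Ridge costs.* For $v\in\mathbb R^q$,

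$$v^\top A_kv=\min_b\Big\{\tfrac12\|Yv-Xb\|_2^2+\tfrac12w(c_k)\|b\|_2^2\Big\}, \tag{14}$$

with minimizer $B_kv$ and the convention $\infty\cdot0=0$. Since $w$ is nonincreasing, $A_{k-1}\succeq A_k$.

For any matrix $B$ and orthonormal basis $(v_j)$ of $\mathbb R^q$, the numbers $\|Bv_j\|_2^2$ are doubly stochastic averages of the eigenvalues of $B^\top B$. Concavity of $P(\sqrt t)$ therefore gives

$$\mathcal P(B)\le\sum_jP(\|Bv_j\|_2).$$

Apply this to $\widetilde B$ in a basis adapted to the projections $\Lambda_k-\Lambda_{k+1}$. The definition of $w(c_k)$ and (14) give

$$\mathcal L(\widetilde B)+\mathcal P(\widetilde B)\le\sum_{k=0}^{\bar k}\operatorname{tr}\{(A_k+c_kI_q)(\Lambda_k-\Lambda_{k+1})\}.$$

*Step 2: Separating the levels.* The right side equals

$$\operatorname{tr}A_0-\sum_{k\ge1}\operatorname{tr}\{(A_{k-1}-A_k)\Lambda_k\}+\sum_{k\ge1}c_k\operatorname{rank}(\Lambda_k-\Lambda_{k+1}).$$

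The range of $\Lambda_k$ contains $\mathcal U_k$, and $\operatorname{rank}(\Lambda_k-\Lambda_{k+1})\le\dim\mathcal U_k$. Because $A_{k-1}-A_k\succeq0$,

$$\mathcal L(\widetilde B)+\mathcal P(\widetilde B)\le\operatorname{tr}A_0-\sum_{k\ge1}\operatorname{tr}(A_{k-1}-A_k-c_kI_q)_+. \tag{15}$$

*Step 3: Comparator.* We may assume $\mathcal P(B)\le\mathcal L(0)$, since otherwise the zero matrix gives a stronger bound. Let $(v_j)$ be a complete right singular basis of $B$.

If $\sigma_j>0$, take a supporting line of $P(\sqrt t)$ at $t=\sigma_j^2$. Its intercept $\mu_j$ lies in $[0,P(\sigma_j)]$ and satisfies $w(\mu_j)\sigma_j^2/2\le P(\sigma_j)-\mu_j$. If $\sigma_j=0$, the same inequality holds with $\mu_j=0$.

Let $k(j)\le\bar k$ be the least index with $c_{k(j)}\ge\max(\mu_j,\eta)$. For a symmetric $A$ and any orthonormal set, $\operatorname{tr}A_+$ is at least the sum of $v^\top Av$ over the set. In the $k$th term of (15), use the set $\{v_j:k(j)\ge k\}$. Telescoping and then applying (14) with $b=Bv_j$ gives

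$$\begin{aligned}\mathcal L(\widetilde B)+\mathcal P(\widetilde B)&\le\sum_j\Big\{v_j^\top A_{k(j)}v_j+\sum_{k\le k(j)}c_k\Big\}\\&\le\mathcal L(B)+\sum_j\Big\{P(\sigma_j)-\mu_j+\frac e{e-1}c_{k(j)}\Big\}.\end{aligned}$$

*Step 4: Averaging the shift.* The logarithm of $c_{k(j)}/\max(\mu_j,\eta)$ is uniform on $[0,1)$. Hence $\mathbb E_uc_{k(j)}=(e-1)\max(\mu_j,\eta)$. The expected $j$th summand is at most

$$P(\sigma_j)+(e-1)\mu_j+e\eta\le eP(\sigma_j)+e\eta.\qquad\square$$

*Proof of Corollary 2.* We adapt the null-consistency argument of Zhang & Zhang (2012). Let $\Delta=\widetilde B-B^\star$, with right singular basis $(v_j)$. Put $z_j=\|X\Delta v_j\|_2$, so that $z_j\le\sigma_j(\Delta)$. Then

$$\langle E,X\Delta\rangle-\tfrac14\|X\Delta\|_F^2\le\sum_j(\lambda z_j-z_j^2/4)\le\sum_j\min\{\lambda\sigma_j(\Delta),\lambda^2\}\le\mathcal P(\Delta).$$

For a concave nondecreasing $P$ with $P(0)=0$, Rotfel'd's inequality states that $\mathcal P(A+B)\le\mathcal P(A)+\mathcal P(B)$ (see Thompson, 1976). Thus $\mathcal P(\Delta)\le\mathcal P(\widetilde B)+\mathcal P(B^\star)$. Since $\mathcal L(\widetilde B)-\mathcal L(B^\star)=\frac12\|X\Delta\|_F^2-\langle E,X\Delta\rangle$, we obtain

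$$\tfrac14\|X\Delta\|_F^2\le\mathcal L(\widetilde B)+\mathcal P(\widetilde B)-\mathcal L(B^\star)+\mathcal P(B^\star).$$

Take expectations, apply Theorem 3 with $B=B^\star$, and use $P(z)\le\min\{\lambda z,(a+1)\lambda^2/2\}$. □

### S1.5 Proof of Theorem 4

*Proof.* We express each singular-value bound as a bound on the number of positive eigenvalues of a matrix. A small allowance in the index lets us fix the exceptional subspaces in advance.

*Step 1: Reduction.* The case $X=0$ is trivial. Otherwise take a thin singular value decomposition $X=U_XD_XV_X^\top$, and replace $(X,Y,B)$ by $(D_X,U_X^\top Y,V_X^\top B)$. This subtracts a nonnegative constant from the loss and does not increase singular values. A solution is mapped back by $V_X$. We may thus assume that $X$ is an invertible $d\times d$ matrix.

*Step 2: The program.* In this proof let $\gamma=\epsilon/3$ and $r^+=r+\lfloor\gamma r\rfloor$. Let $\mathcal R$ consist of those integers $r$ in $\{0\}\cup\{\lfloor(1+\gamma)^i\rfloor:i\ge0\}$ for which $r^+<d$. For $r\in\mathcal R$, put

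$$M_r=YY^\top-(1+\gamma)s_{r+1}^2XX^\top.$$

Let $O_r$ project onto the orthogonal complement of $r^+$ leading eigenvectors of $M_r$. Solve, to tolerance $\delta$,

$$\min\operatorname{tr}\Gamma\quad\text{subject to}\quad\Gamma\succeq0,\qquad O_r(\Gamma-M_r)O_r\succeq0\quad(r\in\mathcal R). \tag{16}$$

*Step 3: Its value.* Take $B\in\mathcal S(s)$, and let $\Gamma^\star=(1+1/\gamma)(Y-XB)(Y-XB)^\top$. Young's inequality gives

$$M_r-\Gamma^\star\preceq(1+\gamma)X(BB^\top-s_{r+1}^2I)X^\top.$$

So $M_r-\Gamma^\star$ has at most $r$ positive eigenvalues. By Weyl's inequality,

$$\lambda_{r^++1}(M_r)\le\theta_r:=\lambda_{\lfloor\gamma r\rfloor+1}(\Gamma^\star).$$

It follows that $O_r(M_r-\Gamma^\star)O_r$ has at most $r$ positive eigenvalues, each at most $\theta_r$. Therefore

$$\Gamma^\star+\sum_{r\in\mathcal R}\{O_r(M_r-\Gamma^\star)O_r\}_+$$

is feasible for (16), with trace at most $\operatorname{tr}\Gamma^\star+\sum_rr\theta_r$.

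Let $\nu(x)$ count the eigenvalues of $\Gamma^\star$ above $x$. If $\theta_r>x$, then $r<\nu(x)/\gamma$. By geometric summation, the elements of $\mathcal R$ below any $y\ge0$ have sum at most $4y/\gamma$. Hence

$$\sum_rr\theta_r=\int_0^\infty\sum_{r:\theta_r>x}r\,dx\le4\gamma^{-2}\int_0^\infty\nu(x)\,dx=4\gamma^{-2}\operatorname{tr}\Gamma^\star.$$

The value of (16) is thus at most $C\epsilon^{-3}\mathcal L(B)$.

*Step 4: Recovering a coefficient matrix.* For the computed $\Gamma$, define

$$\Omega=\{X^{-1}(YY^\top-\Gamma)X^{-\top}\}_+,\qquad S=X\Omega X^\top+\Gamma,\qquad \widehat B=\Omega X^\top S^\dagger Y.$$

We have $YY^\top\preceq S$, so $Y-X\widehat B=\Gamma S^\dagger Y$. Recall that $AA^\top\preceq S$ implies $A^\top S^\dagger A\preceq I$. Applying this with $A=X\Omega^{1/2}$ and with $A=\Gamma^{1/2}$ gives

$$\widehat B\widehat B^\top\preceq\Omega X^\top S^\dagger X\Omega\preceq\Omega,\qquad \|Y-X\widehat B\|_F^2\le\operatorname{tr}(\Gamma S^\dagger\Gamma)\le\operatorname{tr}\Gamma.$$

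With Step 3, this proves the loss bound.

*Step 5: Singular values.* By (16), $M_r-\Gamma$ has at most $r^+$ positive eigenvalues. Congruence by $X^{-1}$ preserves this count. Hence

$$\sigma_{r^++1}^2(\widehat B)\le\lambda_{r^++1}(\Omega)\le(1+\gamma)s_{r+1}^2.$$

The bound on $\sigma_{r^++1}(\widehat B)$ is trivial when $r^+\ge d$.

Given $j\ge1$, some $r$ in $\{0\}\cup\{\lfloor(1+\gamma)^i\rfloor:i\ge0\}$ satisfies $j-1\le r\le(1+\gamma)(j-1)$. For this $r$, we have $s_{r+1}\le s_j$ and $r^+\le(1+\gamma)^2(j-1)\le(1+\epsilon)(j-1)$. The singular-value bound follows. □
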